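# Near-Linear Sparsity of Infinite-Width Shallow ReLU Networks on Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the neurons of shallow ReLU networks trained with total variation (TV) regularization, or weight decay, on $n$ inputs in $\mathbb R^d$. Representer theorems provide one minimizer with at most $n$ neurons. The bounds known for all minimizers count the regions of a hyperplane arrangement, and are at best of order $n^{d-1}$. We prove that for random inputs the correct exponent is $1$ in every fixed dimension. For the logistic loss and, for instance, Gaussian inputs, almost surely for large $n$, every minimizer has at most $n^{1+\varepsilon}$ neurons, simultaneously for all labels and all regularization parameters. The same holds for every stationary point of a network of any width. For the square loss the bound holds when few labels are fitted exactly, and we verify this for noisy labels and networks of moderate norm. Some such condition is needed for stationary points: on the same random inputs, exactly fitted labels can produce $n^{7/6-\varepsilon}$ neurons.

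## 1 Introduction

A shallow ReLU network on $\mathbb R^d$ is a finite sum
$$F(x)=\sum_i c_i\,\sigma(\langle w_i,x\rangle),\qquad \sigma(u)=\max\{0,u\}.$$
A bias can be included by appending a constant coordinate to $x$. Since $\sigma$ is positively homogeneous, networks of all widths are special cases of
$$F_\mu(x)=\int_{\mathbb S^{d-1}}\sigma(\langle w,x\rangle)\,d\mu(w),$$
where $\mu$ is a finite signed measure [2]. Given inputs $x_1,\dots,x_n$, labels $y_1,\dots,y_n$, a loss $\mathcal L(u,y)$ of class $C^1$ in $u$, and $\lambda>0$, the infinite-width training problem is
$$\min_\mu\ \sum_{j=1}^n\mathcal L(F_\mu(x_j),y_j)+\lambda\|\mu\|_{\rm TV}.\tag{P}$$
Its finite-width counterpart is the weight decay objective
$$\sum_{j=1}^n\mathcal L(F(x_j),y_j)+\frac\lambda2\sum_i\big(c_i^2+|w_i|^2\big).\tag{W}$$
These penalties are meant to leave few distinct neurons. We ask how many they leave when the inputs are a random sample.

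### 1.1 Counting neurons: state of the art

By representer theorems [5, 6], some minimizer of (P) has at most $n$ atoms. Minimizers need not be unique [12], however, and an algorithm may find a different one, or only a stationary point of (W). Del Grande, Brune and Carioni [9] therefore ask whether *all* solutions are sparse. For the square loss and for interpolation, they show that the dual certificate is extremal at most once on each stratum of the arrangement of the hyperplanes $x_j^\perp$. This gives $O(n^d)$ atoms.

The same arrangement governs the other general results. It appears in the quantization of neurons studied by Maennel, Bousquet and Gelly [15], who observe far fewer neurons in experiments than their bound allows. It underlies the finiteness theorem of de Dios and Bruna [8], who suggest random data as a setting for sharper results. It also enters the convex formulation of Pilanci and Ergen [17], and the width collapse under noisy stochastic gradient descent proved by Liang, Jacobs and Montúfar [14].

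For inputs in general position, the number of strata is of order $n^{d-1}$. Counting them therefore matches the representer theorem only when $d\le2$. To our knowledge, no smaller exponent was known for random inputs and general labels in any dimension $d\ge3$.

### 1.2 Contributions of the paper

Every solution has a dual vector $p\in\mathbb R^n$, whose entries are proportional to the derivatives of the loss at the data. Our main result, Theorem 5.2, states that for random inputs
$$\#\{\text{distinct neurons}\}\le n^{1+\varepsilon},$$
uniformly over all solutions whose dual vector has few zero entries. For the logistic loss no entry can vanish. The bound then covers all labels, all $\lambda>0$, all minimizers of (P) and all stationary points of (W), and the exponent $1$ is optimal (Corollary 5.3 and Remark 5.4). Corollary 5.5 treats the square loss with noisy labels. Theorem 6.1 shows that the condition on the zeros of $p$ cannot be dropped.

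The proof compares two ranks. In Section 3 we use Sard's theorem to show that, for networks built from the neurons of a solution, the values at the data determine the gradients at every $x_j$ with $p_j\neq0$. In Sections 4 and 5 we show that this is impossible with $n^{1+\varepsilon}$ neurons: after localization, each relevant input contributes at least two dimensions through its gradient and only one through its value.

The difficulty is that the neurons depend on the inputs, and that the rank estimate must lose less than a factor of two. Proposition 4.1 provides an asymptotically exact second moment bound that is uniform over such adaptively chosen neurons.

Several tools are borrowed. Sard's theorem is a standard route to generic properties of semialgebraic programs [4]. Bounding a rank through the trace and the Hilbert–Schmidt norm is classical [1, 10]. Our subsampling is in the spirit of Maurey's method [18], and Section 4.2 follows the Fourier approach to Marstrand's projection and slicing theorems [16]. Section 6 adapts a point–line configuration of Pohoata [19], which builds on [11].

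## 2 Notations and preliminaries

We fix $d\ge3$ and $\varepsilon\in(0,1)$, and put
$$D=d-1,\qquad \alpha=1+\frac\varepsilon2,\qquad \gamma=\frac{\varepsilon}{100d},\qquad L=n^\gamma .$$
Positive constants $c,C$ never depend on $n$.

### 2.1 Optimality conditions and critical directions

For $p\in\mathbb R^n$ let $\eta_p(w)=\sum_jp_j\sigma(\langle w,x_j\rangle)$. The subdifferential $\partial\sigma(u)$ equals $\{0\}$, $[0,1]$ or $\{1\}$ according to whether $u$ is negative, zero or positive.

**Definition 2.1 (Critical direction).** The set $\operatorname{Crit}^+(p)$ consists of those $w\in\mathbb S^{d-1}$ for which
$$w=\sum_{j=1}^n\theta_j(w)\,p_jx_j\qquad\text{with some }\theta_j(w)\in\partial\sigma(\langle w,x_j\rangle).\tag{2.1}$$
We put $\operatorname{Crit}(p)=\operatorname{Crit}^+(p)\cup\operatorname{Crit}^+(-p)$.

The following facts are standard; compare [8, 9].

**Lemma 2.2.** *Associate with a network $F$ the vector $p_j=-\lambda^{-1}\partial_u\mathcal L(F(x_j),y_j)$. Every minimizer of (P) is supported in $\operatorname{Crit}(p)$. At every Clarke stationary point of (W), each $w_i\neq0$ satisfies $w_i/|w_i|\in\operatorname{Crit}(p)$. Moreover, for any $p$, distinct points of $\operatorname{Crit}^+(p)$ have distinct sign vectors $(\operatorname{sign}\langle w,x_j\rangle)_j$.*

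*Proof.* First order optimality in (P) gives $|\eta_p|\le1$ on the sphere, with equality on the support. At a point of the support, one of the functions $\pm\eta_p-|\cdot|$ attains its maximum over $\mathbb R^d$. Clarke's sum rule [7] then gives (2.1) for $\pm p$.

Stationarity in (W) gives $c_i=\eta_p(w_i)$ and $w_i=c_i\sum_j\theta_{ij}p_jx_j$, with $\theta_{ij}\in\partial\sigma(\langle w_i,x_j\rangle)$. Pairing the second identity with $w_i$ yields $|w_i|^2=c_i^2$, which proves the second claim.

Finally, (2.1) identifies $w$ as the projection of $\sum_{\langle w,x_j\rangle>0}p_jx_j$ onto the orthogonal complement of $\{x_j:\langle w,x_j\rangle=0\}$. This projection depends only on the sign vector. ∎

### 2.2 Random inputs

**Assumption 2.3.** The inputs $x_1,x_2,\dots$ are independent copies of a nonzero random vector $x$. There are $\kappa\ge1$ and $\Omega\subset\mathbb S^{d-1}$ such that:

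- **(A1)** $\hat x=x/|x|$ has a density bounded by $\kappa$ on the sphere;
- **(A2)** $\mathbb P(\langle w,x\rangle\langle w',x\rangle<0)\ge|w-w'|/\kappa$ for all $w,w'\in\Omega$ with $|w-w'|\le1/\kappa$.

If the density of $\hat x$ is also bounded below, as for any nondegenerate Gaussian, then $\Omega$ can be the whole sphere. The set $\Omega$ is there to allow biases. Suppose $x=(\tilde x,1)$, where $\tilde x$ has a bounded, compactly supported density that is bounded below on an open set. Then $\Omega$ can be the set of neurons whose kink hyperplane meets a fixed compact subset of that open set.

Assumption 2.3 is in force from now on. The word *eventually* means almost surely, for all sufficiently large $n$.

We use Bernstein's inequality in the following form. A sum of independent, uniformly bounded variables with total variance at most $v$ deviates from its mean by more than $z$ with probability at most $2\exp(-cz^2/(v+z))$. The same holds for the sum of a bounded function over a Poisson process.

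**Lemma 2.4.** *Eventually, $\#\{j\le n:|\langle w,\hat x_j\rangle|\le r\}\le Cnr$ for all $w\in\mathbb S^{d-1}$ and $r\ge L/n$.*

*Proof.* We may assume $r\le1$. Each such slab lies in a slab with normal in a fixed $1/n$-net and dyadic half-width $r'\in[r,4r]$. There are $n^{O(1)}$ of these, and each has probability at most $Cr'$ by (A1). Apply Bernstein's inequality and the Borel–Cantelli lemma. ∎

## 3 Linear relations and localization of critical directions

### 3.1 A linear relation forced by genericity

If many directions are critical, the equations that they impose on $p$ are overdetermined. For generic inputs, such equations must remain solvable when an input moves. The next lemma records the first order consequence.

**Lemma 3.1.** *Almost surely, the following holds for all $n\ge d$ and $p\in\mathbb R^n$. If $p_j\ne0$ and $v\in\mathbb R^d$, then, as functions of $w\in\operatorname{Crit}^+(p)$,*
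$$\theta_j(w)\langle v,w\rangle\in\operatorname{span}\{\sigma(\langle w,x_k\rangle):k\le n\}.$$

*Proof.* The statement is invariant under positive rescalings of the inputs. By (A1), it suffices to prove it for Lebesgue almost every $X=(x_1,\dots,x_n)$. We work on the open semialgebraic set where any $d$ inputs are linearly independent.

Fix $J\subset\{1,\dots,n\}$. For disjoint $P,Z\subset J$ with $|Z|<d$, define
$$g_{P,Z}(X,p)=\frac12\min_{\beta\in\mathbb R^Z}\Big|\sum_{j\in P}p_jx_j+\sum_{j\in Z}\beta_jx_j\Big|^2,\qquad p\in\mathbb R^J .$$
This function is smooth and semialgebraic. For a family of pairs $(P,Z)$, the set where all the corresponding functions equal $1/2$ is a finite union of smooth submanifolds [3, Section 2.9]. There are finitely many choices of $J$ and of the family. By Sard's theorem, almost every $X$ is a regular value of the projection $(X,p)\mapsto X$ on every one of these submanifolds.

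Take such an $X$ and any $p$, and let $J$ be the support of $p$. For $w\in\operatorname{Crit}^+(p)$, let $P$ and $Z$ consist of the $j\in J$ with $\langle w,x_j\rangle>0$ and $\langle w,x_j\rangle=0$, respectively. By (2.1), the minimum defining $g_{P,Z}$ is attained at $\beta_j=\theta_j(w)p_j$. Hence
$$g_{P,Z}=\tfrac12,\qquad \partial_{p_j}g_{P,Z}=\sigma(\langle w,x_j\rangle),\qquad \nabla_{x_j}g_{P,Z}=\theta_j(w)p_jw\qquad(j\in J).$$

Consider the family of all pairs obtained in this way, and a corresponding submanifold through $(X,p)$. By regularity, it has a tangent vector that moves $x_j$ in the direction $v$, fixes the other inputs, and moves $p$ in some direction $\dot p$. Differentiating along it gives
$$p_j\,\theta_j(w)\langle v,w\rangle+\sum_{k\in J}\dot p_k\,\sigma(\langle w,x_k\rangle)=0\qquad\text{for all }w\in\operatorname{Crit}^+(p).$$
Dividing by $p_j$ finishes the proof. ∎

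### 3.2 Windows and pairs of neighbouring neurons

We next zoom in on a region where a large set of critical directions looks more than one-dimensional.

**Definition 3.2 (Window).** A window consists of a signed permutation of the coordinates of $\mathbb R^d$, a dyadic cube $t_0+r[0,1)^D\subset[-2,2]^D$ with $r\le1$, a power of two $\rho$, and a vector $e\in(DL)^{-1}\mathbb Z^D$ with $1/2\le|e|\le3$. With $m=nr$, we require
$$\rho\le L^{-10},\qquad m\rho\ge L^{10}/2.\tag{3.1}$$

There are $n^{O(1)}$ windows. In a window, a point $t\in\mathbb R^D$ represents the unit vector in the direction $(t_0+rt,1)$, in the permuted coordinates. Let $x'$ denote the first $D$ coordinates of $x$. Then
$$\langle x,(t_0+rt,1)\rangle=r|x'|\,(\langle\omega,t\rangle-b),\qquad \omega=x'/|x'|,$$
for a suitable $b\in\mathbb R$. Thus $x_j$ becomes an oriented hyperplane $h_j=(\omega_j,b_j)$.

Let $\mathcal H=\mathbb S^{D-1}\times[-d,d]$, with measure $dh=d\omega\,db$. Hyperplanes outside $\mathcal H$ have distance at least one from $[0,1)^D$. In the coordinates $(\omega,\bar b)$, with $\bar b=\langle\omega,t_0\rangle+rb$, the uniform measure on the sphere has density $c(1+\bar b^2)^{-d/2}$. By (A1), the expected counting measure of $h_1,\dots,h_n$ on $\mathcal H$ is therefore
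$$\pi=m\,q(h)\,dh,\qquad 0\le q\le C.$$

Lemma 2.4 shows that eventually, in every window,
$$\#\{j:|b_j-\langle\omega_j,t\rangle|\le s\}\le Cms\qquad(t\in\mathbb R^D,\ s\ge L/m).\tag{3.2}$$
Also, almost surely, for every $\chi\in C(\mathcal H)$ and uniformly over windows,
$$\frac1m\sum_{h_j\in\mathcal H}\chi(h_j)-\int_{\mathcal H}\chi q\,dh\longrightarrow0.\tag{3.3}$$
For a countable dense set of $\chi$, this follows from Bernstein's inequality and $m\ge L^{10}/2$. The general case then follows from (3.2).

Let $\Gamma=n^{-2}\mathbb Z^D\cap[0,1)^D$.

**Lemma 3.3.** *Eventually, for every $p$ and every $W\subset\operatorname{Crit}^+(p)$ with $|W|\ge n^{1+\varepsilon}/2$, there are a window and a $\rho/2$-separated set $T\subset\Gamma$ with the following properties.*

*(i) The cardinality $N=|T|$ is at least $L^{25d}m$.*

*(ii) The uniform probability measure $\nu$ on $T$ satisfies, with $C_0=C_0(d)$,*
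$$\nu(B(t,s))\le C_0s^\alpha\qquad(t\in\mathbb R^D,\ s\ge\rho).\tag{3.4}$$

*(iii) Each $\tau\in T$ comes with two points of $W$ whose coordinates $\tau^0,\tau^1$ satisfy*
$$|\tau^1-\tau^0|\ge\rho,\qquad|\tau^0-\tau|\le2\rho/L,\qquad|\tau^1-\tau-\rho e|\le2\rho/L .$$

*Proof.* After a signed permutation, a fraction at least $1/(2d)$ of $W$ consists of directions $(\bar t,1)$ with $\bar t\in[-1,1]^D$. We work with these points $\bar t$.

By Lemma 2.4, a ball of radius $L^{10}/n$ meets at most $CL^{10}$ data hyperplanes. It therefore carries at most $CL^{10d}$ sign vectors and, by Lemma 2.2, at most that many points of $W$. Hence there is an $L^{10}/n$-separated subset $W_0$ with at least $cn^{1+\varepsilon}L^{-10d}$ points.

Assign to each point of $W_0$ a nearest neighbour in $W_0$. Its distance lies in $[\bar\rho,2\bar\rho)$ for a power of two $\bar\rho\ge L^{10}/(2n)$. Its displacement, divided by $\bar\rho$, is within $1/L$ of some $e\in(DL)^{-1}\mathbb Z^D$. There are at most $CL^D\log n$ choices of $(\bar\rho,e)$. One choice is thus shared by a set $W_1$ with $|W_1|\ge n^{1+\varepsilon}L^{-12d}$. This set is $\bar\rho$-separated.

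Among dyadic cubes $Q$ of side $r\in[\bar\rho,1]$, choose one maximizing $|W_1\cap Q|/r^\alpha$. Put $\rho=\bar\rho/r$ and $N=|W_1\cap Q|$. Comparison with the unit cubes gives
$$N\ge c|W_1|r^\alpha\ge c\,n^{\varepsilon/2}L^{-12d}m^\alpha\ge L^{25d}m .$$
Separation gives $N\le C\rho^{-D}$, so $\rho\le L^{-10}$. Since $m\rho=n\bar\rho$, condition (3.1) holds.

Rescale $W_1\cap Q$ to the unit cube and round down to $\Gamma$ to obtain $T$. Rounding moves each point by less than $\rho/L$, which gives the separation and (iii). Maximality of $Q$ gives (ii). ∎

Write $|\tau-\tau'|_\rho=\max\{|\tau-\tau'|,\rho\}$. Since $\alpha>1$, summing (3.4) over dyadic scales yields
$$\iint_{|\tau-\tau'|\le s}|\tau-\tau'|_\rho^{-1}\,d\nu\,d\nu\le Cs^{\alpha-1}\qquad(s\ge\rho).\tag{3.5}$$

## 4 Gram operators for adaptively chosen neurons

Put $u=(b-\langle\omega,\tau\rangle)/\rho$. The change in the activation of a hyperplane between $\tau$ and $\tau+\rho e$ is
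$$A_0(\omega,u)=\mathbf 1\{u<\langle\omega,e\rangle\}-\mathbf 1\{u<0\}.$$
Fix an integer $K\ge4$. Let $A(\omega,\cdot)$ be $A_0(\omega,\cdot)$ minus its orthogonal projection in $L^2(-K,K)$ onto the polynomials of degree at most $D$, extended by zero outside $[-K,K]$. Then $A$ has $D+1$ vanishing moments in $u$. The projection has a kernel bounded by $C/K$. Hence, with $C$ independent of $K$,
$$|A-A_0|\le C/K,\qquad (1-C/K)|\langle\omega,e\rangle|\le\int A^2\,du\le|\langle\omega,e\rangle|.\tag{4.1}$$

Fix also a continuous map $\Lambda:\mathcal H\to\mathbb R^{d\times d}$. In the rest of this section, constants may depend on $K$ and $\Lambda$. With $z(\tau)=(\tau,1)$, define
$$a_\tau(h)=A\Big(\omega,\frac{b-\langle\omega,\tau\rangle}\rho\Big)\Lambda(h)z(\tau)\in\mathbb R^d .$$
This function is bounded and supported in $\Sigma_\tau=\{h\in\mathcal H:|b-\langle\omega,\tau\rangle|\le K\rho\}$. Membership in both $\Sigma_\tau$ and $\Sigma_{\tau'}$ forces $|\langle\omega,\tau-\tau'\rangle|\le2K\rho$, so
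$$\pi(\Sigma_\tau)\le Cm\rho,\qquad\pi(\Sigma_\tau\cap\Sigma_{\tau'})\le Cm\rho^2|\tau-\tau'|_\rho^{-1}.\tag{4.2}$$

For $I\subset\{j:h_j\in\mathcal H\}$, consider the kernels
$$G_I(\tau,\tau')=\frac1\rho\sum_{j\in I}\langle a_\tau(h_j),a_{\tau'}(h_j)\rangle,$$
$$\bar G(\tau,\tau')=\frac1\rho\int\langle a_\tau,a_{\tau'}\rangle\,d\pi,\qquad V(\tau,\tau')=\frac1{\rho^2}\int\langle a_\tau,a_{\tau'}\rangle^2\,d\pi .$$
We write $G$ for $G_I$ with the full index set. Note that $V\le Cm|\tau-\tau'|_\rho^{-1}$.

For a probability measure $\nu$ on $\Gamma$, the kernels $G_I$ and $\bar G$ define positive semidefinite operators on $L^2(\nu)$. Let $\|\cdot\|$ denote the Hilbert–Schmidt norm, and let $\|G_I\|_U^2=\iint_{U\times U}G_I^2\,d\nu\,d\nu$. Both are monotone on positive semidefinite operators.

### 4.1 A uniform second moment bound

A measure $\nu$ that depends on the inputs may concentrate along a few data hyperplanes, and then $\|G\|$ can be large. The next proposition shows that discarding a negligible part of the trace removes this effect.

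**Proposition 4.1.** *Eventually, for every window and every probability measure $\nu$ on $\Gamma$ satisfying (3.4), there is a probability distribution on index sets $I$ such that*
$$\mathbb E\operatorname{tr}G_I\ge\operatorname{tr}\bar G-o(m),\tag{4.3}$$
$$\mathbb E\|G_I\|_U^2\le\iint_{U\times U}V\,d\nu\,d\nu+CL\|\bar G\|^2+o(m)\qquad\text{for all }U\subset\Gamma.\tag{4.4}$$
*Here $\mathbb E$ averages over $I$ only, and the error terms are uniform in the window, $\nu$ and $U$.*

*Proof.* Put
$$M=\Big\lceil L^5\Big(1+\frac1{m\rho^2}\Big)\Big\rceil,\qquad B=L(1+m\rho^2),\qquad s_0=\min\{1/L,\,m\rho^2\}.$$
By (3.1),
$$M\rho\le CL^{-5},\qquad M\le n,\qquad \frac{B}{M\rho^2}\le\frac m{L^4},\qquad s_0\ge\rho.$$
Call a pair of points *far* if their distance exceeds $s_0$. For far pairs, (4.2) gives $\pi(\Sigma_\tau\cap\Sigma_{\tau'})\le CB$.

*Step 1: estimates for all pairs.* By Bernstein's inequality and a union bound, eventually, in all windows and for all $\tau,\tau'\in\Gamma$,
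$$\#\{j:h_j\in\Sigma_\tau\cap\Sigma_{\tau'}\}\le2\pi(\Sigma_\tau\cap\Sigma_{\tau'})+L,\tag{4.5}$$
$$\rho^2|G(\tau,\tau')-\bar G(\tau,\tau')|^2\le(\log n)^5\big(\pi(\Sigma_\tau\cap\Sigma_{\tau'})+1\big).\tag{4.6}$$

*Step 2: estimates for all $M$-tuples.* Fix $(\tau_1,\dots,\tau_M)\in\Gamma^M$, and abbreviate $a_i=a_{\tau_i}$ and $\Sigma_i=\Sigma_{\tau_i}$. Let $\Delta_i$ be the part of $\Sigma_i$ lying in no other $\Sigma_l$. For $i<k$, let $\Delta_{ik}$ be the part of $\Sigma_i\cap\Sigma_k$ lying in no other $\Sigma_l$. All these sets are pairwise disjoint.

The function $Y=\sum_i|a_i|^2\mathbf 1_{\Delta_i}$ is bounded by $C$. By Bernstein's inequality, outside an event of probability $2e^{-ML}$,
$$\sum_jY(h_j)\ge(1-1/L)\int Y\,d\pi-CML^2.\tag{4.7}$$

Next let
$$\Xi_{ik}=\sum_{h_j\in\Delta_{ik}}\langle a_i(h_j),a_k(h_j)\rangle-\int_{\Delta_{ik}}\langle a_i,a_k\rangle\,d\pi .$$
When (4.5) holds, $|\Xi_{ik}|\le C_1B$ for every far pair. Put $Z_{ik}=\Xi_{ik}^2\mathbf 1\{|\Xi_{ik}|\le C_1B\}$. We claim that for each $\mathcal U\subset\{1,\dots,M\}$, outside an event of probability $C\sqrt n\,e^{-ML}$,
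$$\sum_{\substack{i<k\text{ in }\mathcal U\\ \text{far}}}Z_{ik}\le(1+1/L)\rho^2\sum_{i<k\text{ in }\mathcal U}V(\tau_i,\tau_k)+2BML^3.\tag{4.8}$$

To prove this, replace the sample size by an independent Poisson variable of mean $n$. It equals $n$ with probability at least $c/\sqrt n$, so it suffices to bound the failure probability in the Poisson model by $e^{-ML}$. In that model the $Z_{ik}$ are independent, because the $\Delta_{ik}$ are disjoint.

For a far pair, the variance of $\Xi_{ik}$ is at most $\rho^2V(\tau_i,\tau_k)\le CB$. Bernstein's inequality and the truncation give $\mathbb P(Z_{ik}\ge y)\le2e^{-cy/B}$ for all $y>0$. Take $\vartheta=1/(BL^2)$ and split according to whether $Z_{ik}\le BL$. Since $e^u\le1+(1+1/L)u$ on $[0,1/L]$, the mean of $e^{\vartheta Z_{ik}}$ is at most
$$1+(1+1/L)\vartheta\rho^2V(\tau_i,\tau_k)+Ce^{-cL}.$$
By Markov's inequality, (4.8) fails with probability at most $\exp(CM^2e^{-cL}-2ML)\le e^{-ML}$. This proves the claim.

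Each window has $n^{O(M)}$ choices of the tuple and of $\mathcal U$. Since $L$ is a power of $n$, eventually (4.7) and (4.8) hold for all these choices, in all windows.

*Step 3: sampling from $\nu$.* Fix inputs satisfying (4.5)–(4.8), and then any admissible $\nu$. Draw $\tau_1,\dots,\tau_M$ independently from $\nu$, and set
$$\mathcal H'=\mathcal H\setminus(\Sigma_3\cup\dots\cup\Sigma_M),\qquad I=\{j:h_j\in\mathcal H'\}.$$
The set $I$ is independent of $\tau_1$ and $\tau_2$.

By symmetry, the mean of the left side of (4.7) is at most $M\rho\,\mathbb E\operatorname{tr}G_I$. By (4.2) and (3.5), the mean of $\int Y\,d\pi$ is at least $M\rho\operatorname{tr}\bar G-CM^2m\rho^2$. Since $\operatorname{tr}\bar G\le Cm$, we get
$$\mathbb E\operatorname{tr}G_I\ge\operatorname{tr}\bar G-Cm\Big(\frac1L+M\rho+\frac{L^2}{m\rho}\Big).$$
This proves (4.3).

Let $\bar G'$ be defined like $\bar G$, with $\pi$ restricted to $\mathcal H'$. Then $0\le\bar G'\le\bar G$ as operators, and $\Xi_{12}=\rho\,(G_I-\bar G')(\tau_1,\tau_2)$. Apply (4.8) to $\mathcal U=\{i:\tau_i\in U\}$, take means, and divide by $\rho^2\binom M2$. This gives
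$$\mathbb E\iint_{U\times U,\ \rm far}(G_I-\bar G')^2\,d\nu\,d\nu\le(1+1/L)\iint_{U\times U}V\,d\nu\,d\nu+\frac{Cm}L .$$
We have $G_I^2\le(1+1/L)(G_I-\bar G')^2+(1+L)(\bar G')^2$ pointwise, and $\iint V\,d\nu\,d\nu\le Cm$. The far pairs therefore contribute at most the right side of (4.4).

*Step 4: the remaining pairs.* Every pair at distance at most $s_0$ lies in a ball of radius $d\cdot s_0$ centred on $s_0\mathbb Z^D$. These balls have bounded overlap. Using $0\le G_I\le G$ on each ball, we bound the contribution of these pairs by
$$C\iint_{|\tau-\tau'|\le2d\cdot s_0}G^2\,d\nu\,d\nu .$$
In this range, $1\le Cm\rho^2|\tau-\tau'|_\rho^{-1}$. By (4.6), (4.2) and (3.5), the last expression is at most
$$C\|\bar G\|^2+Cm(\log n)^5s_0^{\alpha-1}=C\|\bar G\|^2+o(m).\qquad∎$$

### 4.2 Fourier estimates and the limiting covariance

For a finite positive measure $\nu$ on $\mathbb R^D$, let $\nu^*(s)=\sup_t\nu(B(t,s))$. For $g\in L^2(\nu)$ and $R>0$,
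$$\int_{\mathbb S^{D-1}}\int_{R/2<|v|\le R}|\widehat{g\nu}(v\omega)|^2\,dv\,d\omega\le CR\,\nu^*(1/R)\,\|g\|_{L^2(\nu)}^2.\tag{4.9}$$
Indeed, take a smooth $\phi$ supported in the unit ball, with $\hat\phi\ge0$ everywhere and $\hat\phi\ge1$ on the unit ball. By Fourier inversion and Schur's test,
$$\int|\widehat{g\nu}(\xi)|^2\hat\phi(\xi/R)\,d\xi\le CR^D\nu^*(1/R)\|g\|^2_{L^2(\nu)}.$$
Polar coordinates give (4.9). Below, sums over $R$ run through the powers of two.

Consider a sequence of windows and measures $\nu$ supplied by Lemma 3.3, with $n\to\infty$. Suppose that $e\to e_\infty$ and that $\nu$ converges weakly to $\nu_\infty$. Then $\nu_\infty^*(s)\le Cs^\alpha$ for all $s>0$.

By (4.9) and Plancherel's theorem, the images of $\nu_\infty$ and $zz^\top\nu_\infty$ under $\tau\mapsto\langle\omega,\tau\rangle$ have densities $f(\omega,b)$ and $S(\omega,b)$ in $L^2(\mathcal H)$. The matrix $S$ is positive semidefinite, and its last diagonal entry is $f$.

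**Lemma 4.2.** *Along such a sequence, the following hold.*

*(i) $L\|\bar G\|^2=o(m)$.*

*(ii) If $\Psi=A^2$ or $\Psi=\mathbf 1\{|u|\le4\}$, then*
$$\frac1\rho\int\Psi\Big(\omega,\frac{b-\langle\omega,\tau\rangle}\rho\Big)zz^\top d\nu(\tau)\longrightarrow\Big(\lim\int\Psi(\omega,u)\,du\Big)S(\omega,b)\quad\text{in }L^2(\mathcal H).$$

*(iii) $\operatorname{rank}S\ge2$ almost everywhere on $\{f>0\}$.*

*Proof.* (i) The vanishing moments and the bounded variation of $A$ show that its Fourier transform in $u$ satisfies $|\hat A(\omega,v)|\le C\min\{|v|^{D+1},|v|^{-1}\}$. Separation gives $\nu^*(1/R)\le C\max\{1,(\rho R)^{-D}\}/N$. By Plancherel's theorem in $b$ and (4.9), for $\|g\|_{L^2(\nu)}=1$,
$$\langle\bar Gg,g\rangle=\frac1\rho\int\Big|\int a_\tau g\,d\nu\Big|^2d\pi\le\frac{Cm}N\sum_R\min\{(\rho R)^{D+3},(\rho R)^{-1}\}\le\frac{Cm}N .$$
Since $\operatorname{tr}\bar G\le Cm$, we get $\|\bar G\|^2\le Cm^2/N$. Now use $N\ge L^{25d}m$.

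(ii) The Fourier transform in $b$ of the left side is $\hat\Psi(\omega,\rho v)\,\widehat{zz^\top\nu}(v\omega)$. On $|v|\le R_0$ it converges boundedly to the transform of the right side. Moreover, $|\hat\Psi(\omega,\rho v)|\le C\min\{1,|\rho v|^{-1}\}$. By (4.9) and (3.4), its squared norm on $|v|>R_0$ is at most
$$C\sum_{R>R_0}R\,\min\{1,(\rho R)^{-2}\}\max\{1/R,\rho\}^\alpha\le C\big(R_0^{1-\alpha}+\rho^{\alpha-1}\big).$$
Let $n\to\infty$ and then $R_0\to\infty$.

(iii) Partition $\mathbb R^D$ into cubes $Q$ of side $\ell$. Let $f_Q,S_Q$ be the densities arising from $\nu_\infty|_Q$. Almost everywhere, the last column of $S_Q$ equals $f_Q\cdot(t_Q,1)$ for some $t_Q\in\bar Q$ depending on $h$. This column lies in the range of $S$, because $0\le S_Q\le S$.

On the set where $\operatorname{rank}S\le1$, all cubes with $f_Q>0$ must therefore touch one another, and so $f^2\le2^D\sum_Qf_Q^2$. On the other hand, (4.9) gives
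$$\sum_Q\|f_Q\|_{L^2}^2\le C\sum_Q\nu_\infty(Q)\sum_RR\min\{\ell,1/R\}^\alpha\le C\ell^{\alpha-1}.$$
Letting $\ell\to0$ shows that $f=0$ almost everywhere on that set. ∎

## 5 Near-linear sparsity of minimizers and stationary points

### 5.1 Upper bound on the number of critical directions

**Definition 5.1 (Non-vanishing condition).** A vector $p\in\mathbb R^n$ satisfies (NV) if
$$\#\{j:\ p_j=0,\ |\langle w,\hat x_j\rangle|\le r\}\le\frac{nr}{\log n}\qquad\text{for all }w\in\mathbb S^{d-1},\ r\ge n^{\gamma-1}.$$
In particular, (NV) holds when $p$ has no zero entries. It places no condition on the sizes of the nonzero entries.

**Theorem 5.2 (Near-linear sparsity).** *Under Assumption 2.3, almost surely, for all sufficiently large $n$, every $p\in\mathbb R^n$ satisfying (NV) has*
$$|\operatorname{Crit}(p)\cap\Omega|\le n^{1+\varepsilon}.$$

*Proof.* Fix a sequence of inputs for which the almost sure statements of Sections 2–4 hold. We require Proposition 4.1 for every $K$ and every $\Lambda$ in a countable dense subset of $C(\mathcal H;\mathbb R^{d\times d})$.

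Suppose that the conclusion fails for infinitely many $n$. Replacing $p$ by $-p$ if necessary, apply Lemma 3.3 to $W=\operatorname{Crit}^+(p)\cap\Omega$. Pass to a subsequence along which $e\to e_\infty$, $\nu\to\nu_\infty$ weakly, and $q\to q_\infty$ weak* in $L^\infty(\mathcal H)$. By (3.3),
$$\frac1m\sum_{h_j\in\mathcal H}\delta_{h_j}\longrightarrow q_\infty\,dh\quad\text{weakly}.\tag{5.1}$$
Define
$$\beta_1=\int_{\{f>0\}}q_\infty\,dh,\qquad\beta_2=\int_{\mathcal H}(\operatorname{rank}S)\,q_\infty\,dh .$$

By (A2), the hyperplanes separating $\tau^0$ from $\tau^1$ have $\pi$-measure at least $cm\rho$. They all satisfy $|b-\langle\omega,\tau\rangle|\le4\rho$. Averaging over $\tau$ and using Lemma 4.2(ii), we get $\int fq_\infty\,dh>0$. With Lemma 4.2(iii), this gives
$$\beta_2\ge2\beta_1>0.\tag{5.2}$$
We will contradict (5.2) by proving $\beta_2\le\beta_1$. Fix $\delta>0$.

*Step 1: normalization.* Let $S^\circ=|\langle\omega,e_\infty\rangle|S$, which has the same rank as $S$ almost everywhere. Apply the function $u\mapsto u^{-1/2}\mathbf 1\{u\ge u_0\}$ to the matrix $S^\circ$. This gives a bounded measurable map $\Lambda$ for which $\Lambda S^\circ\Lambda^\top$ is an orthogonal projection. Its rank increases to $\operatorname{rank}S$ as $u_0\to0$.

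Approximate this map boundedly and almost everywhere by continuous maps. Since $S\in L^2$, dominated convergence provides a $\Lambda$ in our countable set such that
$$\int\operatorname{tr}(\Lambda S^\circ\Lambda^\top)\,q_\infty\,dh\ge\beta_2-\delta,\qquad\int\|\Lambda S^\circ\Lambda^\top\|^2q_\infty\,dh\le\beta_2+\delta .$$

Let $S_n$ be the left side of Lemma 4.2(ii) for $\Psi=A^2$. Then
$$\operatorname{tr}\bar G=m\int\operatorname{tr}(\Lambda S_n\Lambda^\top)\,q\,dh,\qquad\iint V\,d\nu\,d\nu=m\int\|\Lambda S_n\Lambda^\top\|^2q\,dh .$$
We can pass to the limit, because $S_n$ converges strongly in $L^2$. For every sufficiently large $K$, (4.1), Lemma 4.2 and Proposition 4.1 now yield
$$\mathbb E\operatorname{tr}G_I\ge(\beta_2-2\delta)m-o(m),\qquad\mathbb E\|G_I\|^2\le(\beta_2+\delta)m+o(m).\tag{5.3}$$

*Step 2: most of the trace lies in the span of the ReLU features.* For a function $\psi$ on $W$, write $\mathfrak d\psi(\tau)=\psi(\tau^1)-\psi(\tau^0)$. Put $\sigma_j(t)=\sigma(\langle\omega_j,t\rangle-b_j)$ and
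$$E=\operatorname{span}\{\mathfrak d\sigma_j:j\le n\}\subset L^2(\nu).$$
Multiply the relation of Lemma 3.1 by $|(t_0+rt,1)|$. It says that, if $p_j\ne0$, the product of $\theta_j$ with any affine function of $t$ is a linear combination of the $\sigma_k$ on $W$. Hence every component of $\Lambda(h_j)\,\mathfrak d(\theta_jz)$ lies in $E$ when $h_j\in\mathcal H$ and $p_j\neq0$.

Let $E_0$ be spanned by the components of the functions $\tau\mapsto a_\tau(h_j)$ with $h_j\in\mathcal H$ and $p_j=0$. The corresponding inputs lie in a slab of half-width $d\cdot r$. By (NV), $\dim E_0=o(m)$.

For fixed $\tau$, we compare $a_\tau(h_j)$ with $\Lambda(h_j)\,\mathfrak d(\theta_jz)(\tau)$. There are three sources of error, which we count using (3.2).

- We have $\mathfrak d(\theta_jz)=(\mathfrak d\theta_j)\,z(\tau)+O(\rho)$, and at most $Cm$ indices have $h_j\in\mathcal H$.
- The number $\mathfrak d\theta_j(\tau)\in[-1,1]$ equals the corresponding value of $A_0$, unless $h_j$ passes within $2\rho/L$ of $\tau$ or $\tau+\rho e$. There are at most $Cm\rho/L$ such indices. They include those with $\theta_j(\tau^0)$ or $\theta_j(\tau^1)$ fractional.
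- The difference $A-A_0$ is at most $C/K$ in size, and is nonzero for at most $CKm\rho$ indices.

Write $P_X$ for the orthogonal projection onto a subspace $X$. With $C$ independent of $K$ and $\Lambda$, we obtain for every $I$
$$\begin{aligned}\operatorname{tr}\big(P_{(E+E_0)^\perp}G_I\big)&\le\frac1\rho\sum_{h_j\in\mathcal H}\int\big|a_\tau(h_j)-\Lambda(h_j)\,\mathfrak d(\theta_jz)(\tau)\big|^2d\nu(\tau)\\&\le C\|\Lambda\|_\infty^2\,m\Big(\rho+\frac1L+\frac1K\Big).\end{aligned}$$
We now fix $K$ so large that (5.3) holds and
$$\operatorname{tr}\big(P_{(E+E_0)^\perp}G_I\big)\le\delta m+o(m).\tag{5.4}$$
From here on, constants may depend on $K$ and $\Lambda$.

*Step 3: hyperplanes on which $f$ vanishes.* These hyperplanes may contribute many dimensions to $E$. We show that those dimensions carry little trace.

Choose a compact set $Z\subset\{f=0\}$ with $\int_{\mathcal H\setminus Z}q_\infty\,dh\le\beta_1+\delta$. Let $\chi:\mathcal H\to[0,1]$ be continuous and equal to one on a relatively open set $O\supset Z$. By shrinking $O$ and the support of $\chi$, we can make $\int\chi f\,dh$ as small as we wish. Put $E_1=\operatorname{span}\{\mathfrak d\sigma_j:h_j\in\mathcal H\setminus O\}$. Since $\mathcal H\setminus O$ is closed, (5.1) gives
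$$\dim E_1\le(\beta_1+\delta)m+o(m).\tag{5.5}$$

Fix a small power of two $\ell_0$, and let $\alpha'=(1+\alpha)/2$. We partition $T$ greedily, starting from $T'=T$. While $\nu(T')>\ell_0$, choose a dyadic cube $Q$ of side $\ell\in[\rho,\ell_0]$ maximizing $\nu(T'\cap Q)/\ell^{\alpha'}$, and remove the piece $U=T'\cap Q$ from $T'$. Let $\ell_U$ and $c_U$ be the side and centre of this cube. Let $U_0$ be the final remainder.

At each stage some cube of side $\ell_0$ has remaining mass at least $\ell_0^{D+1}$. Therefore
$$\ell_0^{D+1}\ell_U^{\alpha'}\le\nu(U)\le C\ell_U^\alpha .$$
Thus $\ell_U$ and $\nu(U)$ are bounded below, and the number of pieces is bounded above, independently of $n$.

By maximality, $\nu(U\cap Q')\le\nu(U)(\ell'/\ell_U)^{\alpha'}$ for dyadic cubes $Q'$ of side $\ell'\in[\rho,\ell_U]$. As in (3.5), this gives $\iint_{U\times U}V\,d\nu\,d\nu\le Cm\,\nu(U)^2/\ell_U$. By (4.4) and Lemma 4.2(i),
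$$\mathbb E\|G_I\|_U^2\le Cm\,\nu(U)^2/\ell_U+o(m).\tag{5.6}$$

Let $E_U$ be spanned by the functions $\mathbf 1_U\mathfrak d\psi$ with $\psi$ affine, together with the functions $\mathbf 1_U\mathfrak d\sigma_j$ for which
$$h_j\in O,\qquad|b_j-\langle\omega_j,c_U\rangle|\le d\cdot\ell_U .$$
Let $E_2$ be the orthogonal sum of the spaces $E_U$ and of the space of all functions supported in $U_0$.

For large $n$, the points $\tau^0,\tau^1$ with $\tau\in U$ are within distance $d\cdot\ell_U$ of $c_U$. The function $\sigma_j$ is affine on these points if $h_j$ is farther than this from $c_U$, or if $h_j\notin\mathcal H$. Consequently,
$$E\subset E_1+E_2.\tag{5.7}$$

Put $\tilde\chi(\tau)=\int\chi(\omega,\langle\omega,\tau\rangle)\,d\omega$, and let $\operatorname{osc}$ be the modulus of continuity of $\chi$ at scale $2d\cdot\ell_0$. Only finitely many cubes can occur in the partition. Hence (5.1) gives, for every $\tau\in U$,
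$$\dim E_U\le Cm\,\ell_U\big(\tilde\chi(\tau)+\operatorname{osc}\big)+o(m).$$
Moreover, $\int\tilde\chi\,d\nu\to\int\tilde\chi\,d\nu_\infty=\int\chi f\,dh$.

We have $\operatorname{tr}(P_{E_U}G_I)\le(\dim E_U)^{1/2}\|G_I\|_U$. On the remainder $U_0$ we use $G_I(\tau,\tau)\le Cm$, which follows from (3.2). By (5.6) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\frac1m\,\mathbb E\operatorname{tr}(P_{E_2}G_I)&\le C\ell_0+C\Big(\sum_U\nu(U)\frac{\dim E_U}{m\,\ell_U}\Big)^{1/2}+o(1)\\&\le C\ell_0+C\Big(\int\chi f\,dh+\operatorname{osc}\Big)^{1/2}+o(1).\end{aligned}$$
The constant $C$ depends on neither $\chi$ nor $\ell_0$. Choosing first $\chi$ and then $\ell_0$, we obtain
$$\mathbb E\operatorname{tr}(P_{E_2}G_I)\le\delta m+o(m).\tag{5.8}$$

*Step 4: comparison of ranks.* Let $E'$ be the orthogonal complement of $E_2$ in $E_0+E_1+E_2$. By (5.5), $\dim E'\le(\beta_1+\delta)m+o(m)$. By (5.7),
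$$\operatorname{tr}G_I\le\operatorname{tr}\big(P_{(E+E_0)^\perp}G_I\big)+\operatorname{tr}(P_{E_2}G_I)+(\dim E')^{1/2}\|G_I\| .$$
Average over $I$, insert (5.3), (5.4) and (5.8), divide by $m$, and let $n\to\infty$. The result is
$$\beta_2-2\delta\le2\delta+\sqrt{(\beta_1+\delta)(\beta_2+\delta)} .$$
Since $\delta$ is arbitrary and $\beta_2>0$, we get $\beta_2\le\beta_1$. This contradicts (5.2). ∎

### 5.2 Logistic loss, and square loss with noisy labels

By the *neurons* of a solution we mean the atoms of a minimizer of (P), or the distinct directions $w_i/|w_i|$ at a Clarke stationary point of (W).

**Corollary 5.3.** *Suppose that $\partial_u\mathcal L$ never vanishes, as for the logistic and exponential losses with labels $\pm1$. Almost surely, for all large $n$, the following holds simultaneously for all labels and all $\lambda>0$. Every minimizer of (P), and every stationary point of (W) of any width, has at most $n^{1+\varepsilon}$ neurons in $\Omega$.*

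*Proof.* The vector $p$ of Lemma 2.2 has no zero entries, so Theorem 5.2 applies. ∎

**Remark 5.4.** When $\Omega=\mathbb S^{d-1}$, the exponent $1$ is optimal. Networks with $k$ neurons have $n^{O(kd)}$ activation patterns on the inputs. For each pattern, the outputs lie in a linear space of dimension at most $kd$. Such networks therefore produce $n^{O(kd)}$ sign vectors, and some labelling requires $k\ge cn/\log n$.

Any labels can be interpolated, since the functions $\sigma(\langle\cdot,x_j\rangle)$ have distinct kink hyperplanes and are thus linearly independent. For small $\lambda$, the optimal logistic objective is then below $\log2$. Every minimizer classifies all inputs correctly, so it has at least $cn/\log n$ neurons.

For the square loss, $p_j=0$ means that the $j$-th label is fitted exactly. Noise makes this rare unless the network has a large norm. Here the norm of a solution is $\|\mu\|_{\rm TV}$ or $\sum_i|c_i||w_i|$.

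**Corollary 5.5.** *Let $\mathcal L(u,y)=(u-y)^2/2$, and suppose that $|x|$ has moments of all orders. Let $y_j=f_0(x_j)+\zeta_j$, where $f_0$ is measurable. Assume that the $\zeta_j$ are independent of each other and of the inputs, and have uniformly bounded densities. Almost surely, for all large $n$ and all $\lambda>0$, every minimizer of (P) or stationary point of (W) of norm at most $n^{\gamma/(4d)}$ has at most $n^{1+\varepsilon}$ neurons in $\Omega$.*

*Proof.* We verify (NV). Put $H=n^{\gamma/(4d)}$. Eventually $\max_{j\le n}|x_j|\le H$. On the sphere, the networks in question are $H$-Lipschitz and bounded by $H$.

We use the classical entropy bound [13]: the $1$-Lipschitz functions bounded by $1$ on a $D$-dimensional sphere have a uniform $s$-net of cardinality at most $\exp(Cs^{-D})$. Our networks therefore have an $H^{-2}$-net of cardinality at most $\exp(CH^{3D})\le\exp(CL^{3/4})$. Extend its elements homogeneously to $\mathbb R^d$. If $\tilde F$ approximates $F$ and $p_j=0$, then $|\tilde F(x_j)-y_j|\le1/H$.

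Condition on the inputs. Fix $\tilde F$ and one of the slabs from the proof of Lemma 2.4, of half-width $r'$. It contains at most $Cnr'$ inputs. These satisfy the last inequality independently, each with probability at most $C/H$. By Bernstein's inequality, more than $nr'/(4\log n)$ of them do so with probability at most $2\exp(-cL/\log n)$. A union bound over the net and the slabs, followed by the Borel–Cantelli lemma, gives (NV). ∎

**Remark 5.6.** The norm condition holds for minimizers under the usual Lasso choice of $\lambda$. Suppose $f_0=F_{\mu_0}$ and $\lambda\ge2\|\eta_\zeta\|_{C(\mathbb S^{d-1})}$. Comparing the objective at a minimizer $\mu$ and at $\mu_0$ gives
$$\lambda\|\mu\|_{\rm TV}\le\lambda\|\mu_0\|_{\rm TV}+\tfrac\lambda2\big(\|\mu\|_{\rm TV}+\|\mu_0\|_{\rm TV}\big),$$
so $\|\mu\|_{\rm TV}\le3\|\mu_0\|_{\rm TV}$. The measure $\mu_0$ need not be sparse.

**Remark 5.7.** The dimension is fixed throughout, and the compactness argument gives no explicit threshold for $n$. Theorem 5.2 also applies to minimum-norm interpolation whenever some dual solution satisfies (NV). We do not prove that this condition holds for interpolation.

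## 6 Exactly fitted labels and superlinear examples

We finish by showing that Theorem 5.2 is false without a condition on the zeros of $p$. Zero entries let the labels select a highly structured subsample of the random inputs.

**Theorem 6.1.** *Suppose that the density of $\hat x$ is bounded above and below. Almost surely, for all large $n$, there is $p\in\mathbb R^n$ with $|\operatorname{Crit}^+(p)|\ge n^{7/6-\varepsilon}$. Moreover, for each $\lambda>0$ there are labels for which (W), with the square loss, has a stationary point with at least $n^{7/6-\varepsilon}$ neurons.*

*Proof.* All neurons will lie in a coordinate subspace $\mathbb R^3\subset\mathbb R^d$. We use the chart $t\mapsto(t,1)/|(t,1)|$, with $t\in\mathbb R^2$.

*Step 1: centres with several free lines.* We adapt the construction of [19], imposing two trace conditions to obtain several lines through each point. Let $\mathcal O$ be the ring of integers of a totally real number field of degree $k$, embedded in $\mathbb R$. Real cyclotomic fields provide arbitrarily large $k$, and constants may depend on the field. For a large integer $Y$, put $R=Y^{2k}$.

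Consider pairs $(u,v)\in\mathcal O^2$ such that all conjugates of $u$ are bounded by $Y^2$ and all conjugates of $v$ by $Y$. There are at least $cY^{3k}$ such pairs. The integers $\operatorname{Tr}v$ and $\operatorname{Tr}(2u-v^2)$ take $O(Y^3)$ joint values. Both are therefore constant on a set $\mathcal P$ of at least $cY^{3k-3}$ pairs.

For $P=(u,v)\in\mathcal P$, define $t_P=(u/Y^2,v/Y)$ and
$$\ell_s(t)=(t_1-u/Y^2)-(v/Y+s)(t_2-v/Y),\qquad s\in\{0,1,3,-3\}.$$
We claim that
$$|\ell_s(t_{P'})|\ge c/R\qquad\text{for every }P'=(u',v')\in\mathcal P\setminus\{P\}.\tag{6.1}$$
Put $\Delta=v'-v$. Then $Y^2\ell_s(t_{P'})=u'-u-(v+sY)\Delta$ is an algebraic integer with conjugates bounded by $10Y^2$. If it vanished, the two trace conditions would give
$$0=\operatorname{Tr}\big(2(v+sY)\Delta-2v\Delta-\Delta^2\big)=-\operatorname{Tr}\Delta^2 .$$
This would force $\Delta=0$ and then $P'=P$. So its field norm is at least one in absolute value, which proves (6.1).

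Let $\Phi=(2\ell_0,\ell_3)$. This affine map vanishes at $t_P$, and its linear part is bounded with bounded inverse. For nonzero $a\in\{0,\pm1\}^2$, the function $\langle a,\Phi\rangle$ is one of $\pm2\ell_0$, $\pm\ell_3$, $\pm3\ell_1$, $\pm\ell_{-3}$.

*Step 2: a grid of neurons at each centre.* Let $w_P$ be the unit vector corresponding to $t_P$, and view $\Phi$ as a map on the sphere. Let $g_1,g_2$ be the tangent vectors at $w_P$ that its differential sends to the standard basis.

Fix a constant $\Theta$ bounding all $|g_i|$. Choose $o_i\in\mathbb R^3$ with $o_i\times w_P=g_i$ and $|o_i|=\Theta$. Let $\mathcal R_i(\varphi)$ be the rotation about $o_i$ through the angle $\Theta\varphi$, and put
$$w(\varphi)=\mathcal R_1(\varphi_1)\mathcal R_2(\varphi_2)w_P .$$
The entries of $\mathcal R_i(\varphi_i)$ are linear combinations of $1$, $\cos\Theta\varphi_i$ and $\sin\Theta\varphi_i$. By the product-to-sum formulas, there are functions $f_a:\mathbb R\to\mathbb R^3$ such that
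$$w(\varphi)=\sum_{a\in\{0,\pm1\}^2\setminus\{0\}}f_a(\langle a,\varphi\rangle).\tag{6.2}$$
Also, $\Phi(w(\varphi))=\varphi+O(|\varphi|^2)$. The neurons attached to $P$ are the vectors $w(\delta\mathbf i)$ with $\mathbf i\in\{-R,\dots,R\}^2$, where $\delta=c_1R^{-2}$.

*Step 3: selecting inputs.* Let $l\in\mathbb Z+\frac12$ with $|l|\le2R+\frac12$. We say that an input $x$ *serves* $(P,a,l)$ if $t\mapsto\langle x,(t,1)\rangle$ is a positive multiple of
$$\langle a,\Phi(t)\rangle-\delta l+\xi_0+\langle\xi,t-t_P\rangle,\qquad\text{with }|\xi_0|\le\delta/10,\ |\xi|\le c_2/R .$$
At the neuron $w(\delta\mathbf i)$ of $P$, this expression differs from $\delta(\langle a,\mathbf i\rangle-l)$ by at most $\delta/10+C(c_1+c_2)\delta$. At a neuron of $P'\ne P$, it differs from $\langle a,\Phi(t_{P'})\rangle$ by at most $C(c_1+c_2)/R$.

Take $c_1,c_2$ small. In the first case the sign is then that of $\langle a,\mathbf i\rangle-l$. In the second case, by (6.1), the sign is that of $\langle a,\Phi(t_{P'})\rangle$, which does not depend on $l$.

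Serving a triple prescribes the offset of a line to precision $c\delta$ and its direction to precision $c/R$. It therefore has probability at least $cR^{-3}$. Choose $Y$ maximal with $R^3\le n/(\log n)^2$. By a union bound, eventually every triple is served by $d$ inputs. Almost surely these form a basis of $\mathbb R^d$.

*Step 4: the dual vector.* For each $P$ and $a$, put $\tilde f_a(i)=f_a(\delta i)$ for integers $|i|\le2R$, and $\tilde f_a(i)=0$ otherwise. Expand the vector $\tilde f_a(l+\frac12)-\tilde f_a(l-\frac12)$ in the basis serving $(P,a,l)$. Let $p_j$ be the sum of all coefficients assigned to $x_j$.

Now evaluate the right side of (2.1) at a neuron $w(\delta\mathbf i)$ of $P$. For $P'\ne P$ and fixed $a$, the inputs serving the triples $(P',a,l)$ are all active or all inactive. Their total contribution is zero in either case. For $P$ itself, the active inputs are those with $l<\langle a,\mathbf i\rangle$, and their contributions telescope to $f_a(\delta\langle a,\mathbf i\rangle)$. By (6.2), the total is $w(\delta\mathbf i)$.

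Thus all our neurons lie in $\operatorname{Crit}^+(p)$. They have distinct sign vectors, and their number is
$$|\mathcal P|(2R+1)^2\ge cR^{7/2-3/(2k)}\ge n^{7/6-\varepsilon},$$
provided that $k$, and then $n$, are large enough.

Finally, let $F$ be the network with these unit weights and all $c_i=1$, and put $y_j=F(x_j)+\lambda p_j$. Inputs with $p_j=0$ contribute zero to the Clarke gradient of (W), and the other inputs lie on no kink. By (2.1), the gradient in $w_i$ vanishes. The derivative in $c_i$ vanishes because $\eta_p(w_i)=|w_i|^2=1$. ∎
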